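\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{lem}{\bf{Lemma}}[section]
\newtheorem{cor}{\bf{Corollary}}[section]
\newtheorem{rem}{\bf{Remark}}[section]
\newtheorem{defn}{\bf{Definition}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\nonumber}
\allowdisplaybreaks

\title{Quadratic Stackelberg Signaling with Prior Mismatch: A Short Proof of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an encoder and a decoder that communicate over an additive Gaussian noise channel under a quadratic cost and hold different priors on the source. The encoder commits to a possibly randomized policy, subject to a soft or a hard power constraint. A theorem of Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel gives semi continuity of the encoder's Stackelberg cost at identical priors, and continuity when the priors are Gaussian. We give a short proof of a stronger statement: for priors with finite second moments, the cost is jointly continuous in the two priors, in the Wasserstein metric of order two, at every point where they coincide. The proof uses the triangle inequality, a finite quantizer and a change of measure, and it needs no result from information theory. It also closes a gap in the argument for upper semi continuity given in the arXiv version of their paper.
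\end{abstract}

\section{Introduction}

An encoder and a decoder with a common cost function and a common prior form a team. If their priors differ, they evaluate the same pair of policies differently, and the problem becomes a game. When the encoder commits to its policy first, the relevant quantity is its Stackelberg cost, and a basic question is whether a small disagreement between the priors changes this cost only slightly. The main theorem of Kaz{\i}kl{\i}, Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite[Theorem~2.1]{KSGY} addresses this question. In this paper, we derive all four parts of that theorem, for both types of power constraint, from one elementary argument.

The idea is as follows. On a finite alphabet, nearby priors of full support have a likelihood ratio close to one, so a policy that is good under the decoder's prior is also good under the encoder's prior. A general source is reduced to a finite one by quantization. If the quantizer outputs the centroids computed under the \emph{decoder's} prior, this reduction leaves the decoder's best response unchanged.

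\subsection{Preliminaries}

The model is that of \cite{KSGY}. An encoding policy $\gamma^e$ is a stochastic kernel that generates a real channel input $X$ from a real source $M$. The decoder receives $Y=X+W$, where $W\sim\mathcal N(0,\sigma_W^2)$ is independent of $(M,X)$ and $\sigma_W>0$. It outputs $U=\gamma^d(Y)$ for a Borel function $\gamma^d$; by convexity of the cost, it gains nothing from randomizing. We write $\E_\phi$ for expectation when $M\sim\phi$, and $\|Z\|=\E[Z^2]^{1/2}$.

Fix $\lambda\in[0,\infty)$ and $\overline P\in[0,\infty]$, and let
\[
C_\phi(\gamma^e,\gamma^d)=\E_\phi\big[(M-U)^2+\lambda X^2\big].
\]
We call $\gamma^e$ \emph{admissible for} $\phi$ if $\E_\phi[X^2]\le\overline P$. The soft power constraint is the case $\overline P=\infty$, and the hard power constraint is the case $\lambda=0$, $\overline P<\infty$. The \emph{team cost} of a prior $\phi$ is
\[
T(\phi)=\inf\big\{C_\phi(\gamma^e,\gamma^d):\gamma^e\text{ admissible for }\phi,\ \gamma^d\text{ arbitrary}\big\}.
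\]

Let $\mathcal P_2$ be the set of priors with a finite second moment. The policies $X=U=0$ show that $T$ is finite on $\mathcal P_2$. A decoder with prior $\phi_d\in\mathcal P_2$ answers $\gamma^e$ with its \emph{best response} $U=\E_{\phi_d}[M\,|\,Y]$. The choice of version is immaterial, since the law of $Y$ is equivalent to Lebesgue measure under every prior. The \emph{Stackelberg cost} of an encoder with prior $\phi_e$ is
\[
J(\phi_e,\phi_d)=\inf C_{\phi_e}(\gamma^e,\gamma^d),
\]
where $\gamma^e$ ranges over the policies admissible for $\phi_e$ and $\gamma^d$ is the best response to $\gamma^e$ under $\phi_d$. We do not assume that either infimum is attained.

We have $J(\phi,\phi)=T(\phi)$ for $\phi\in\mathcal P_2$. Moreover, the infimum defining $T(\phi_e)$ runs over more pairs than the one defining $J(\phi_e,\phi_d)$. Hence, for every $\phi_e$ and every $\phi_d\in\mathcal P_2$,
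\begin{equation}\label{eq:lower}
J(\phi_e,\phi_d)\ge T(\phi_e).
\end{equation}

\subsection{Literature Review}

The closest work is \cite{KSGY}, which contains the only earlier proof of the theorem that we know of. Our numbering and comments refer to its arXiv version; we have not examined the proof in the journal version. There, upper semi continuity is approached by transporting $\phi_e$ onto $\phi_d$ before encoding. Lower semi continuity for Gaussian priors is deduced from \eqref{eq:lower} and the optimality of affine policies in the Gaussian team problem, which rests on the rate distortion and channel capacity bounds. We take both \eqref{eq:lower} and the transport idea from \cite{KSGY}, but we apply transport only to the team problem.

Bounding the effect of source mismatch by a coupling is classical in source coding; see Gray and Davisson \cite{GrayDavisson}, Gray, Neuhoff and Shields \cite{GNS}, and Pollard \cite{Pollard}. Lemma~\ref{lem:team} below is that argument in the present setting. Replacing a source by its conditional mean given the encoder's observation is the device of Wolf and Ziv \cite{WolfZiv}. The likelihood ratio of two priors on a finite state space is central to the study of persuasion with heterogeneous priors by Alonso and C\^amara \cite{AlonsoCamara}. Continuity of the minimum mean squared error is studied in \cite{WuVerdu,DomanovitzKhina}, and robustness to incorrect priors in stochastic control is studied in \cite{KaraYuksel}. In these last three works, the observation channel is not chosen by a strategic encoder. None of the cited results is needed in our proof.

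\subsection{Contributions}

\begin{enumerate}[(i)]
\item We prove that $J$ is jointly continuous on $\mathcal P_2\times\mathcal P_2$ at identical priors, in the Wasserstein metric of order two (Theorem~\ref{thm:main}). Together with \eqref{eq:lower}, this yields all of \cite[Theorem~2.1]{KSGY} (Corollary~\ref{cor:KSGY}).
\item The proof dispenses with the optimality of affine policies, with the existence of optimal policies, and with any separate treatment of Gaussian priors or of the two power constraints. For this reason, it also covers vector sources (Remark~\ref{rem:vector}).
\item The quantization step has no counterpart in \cite{KSGY}. It repairs a gap, since we show by an example that the transport scheme used there need not approach the team cost (Remark~\ref{rem:gap}).
\end{enumerate}

\section{The Stackelberg Cost near the Team Setup}

\subsection{Continuity at Identical Priors}

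\begin{defn}
For $\mu,\nu\in\mathcal P_2$, the \emph{Wasserstein distance of order two}, $W_2(\mu,\nu)$, is the infimum of $\|M-M'\|$ over all couplings of $M\sim\mu$ and $M'\sim\nu$.
\end{defn}

\begin{thm}\label{thm:main}
Let $\phi_e^n,\phi_d^n,\phi\in\mathcal P_2$. If $\phi_e^n\to\phi$ and $\phi_d^n\to\phi$ in $W_2$, then $J(\phi_e^n,\phi_d^n)\to T(\phi)$.
\end{thm}

We use the triangle inequality in $L^2$ in the following form, obtained from the random vectors $(M-U,\sqrt\lambda X)$ and $(M'-U,\sqrt\lambda X)$:
\begin{multline}\label{eq:triangle}
\E\big[(M-U)^2+\lambda X^2\big]^{1/2}\\
\le\|M-M'\|+\E\big[(M'-U)^2+\lambda X^2\big]^{1/2}.
\end{multline}

\begin{lem}\label{lem:team}
For $\mu,\nu\in\mathcal P_2$,
\[
\big|\sqrt{T(\mu)}-\sqrt{T(\nu)}\big|\le W_2(\mu,\nu).
\]
\end{lem}

\begin{IEEEproof}
Take a coupling of $M\sim\mu$ and $M'\sim\nu$, and a pair $(\gamma^e,\gamma^d)$ with $\gamma^e$ admissible for $\nu$. On observing $M$, draw $M'$ from its conditional law and apply $\gamma^e$ to $M'$. The input $X$ has the same law as under $\nu$, so this encoder is admissible for $\mu$. With the decoder $\gamma^d$, \eqref{eq:triangle} gives
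\[
\sqrt{T(\mu)}\le\|M-M'\|+\sqrt{C_\nu(\gamma^e,\gamma^d)}.
\]
Take infima, and then exchange $\mu$ and $\nu$.
\end{IEEEproof}

\begin{lem}\label{lem:ratio}
Let $\mu,\nu$ be priors with $\mu\le r\nu$ for some $r\ge1$, and let $\nu$ be supported on a closed interval of length $\Delta$. Then
\[
J(\mu,\nu)\le T(\nu)+(r-1)\Delta^2 .
\]
\end{lem}

\begin{IEEEproof}
Take a pair $(\gamma^e,\gamma^d)$ with $\gamma^e$ admissible for $\nu$. We may assume that $\gamma^d$ takes values in the interval, since clipping does not increase $C_\nu$. Let $\tilde\gamma^e$ use $\gamma^e$ with probability $1/r$ and send $0$ otherwise. This divides the power by $r$, so $\tilde\gamma^e$ is admissible for $\mu\le r\nu$. If $\tilde\gamma^d$ is the best response to $\tilde\gamma^e$ under $\nu$, then
\begin{align*}
J(\mu,\nu)&\le C_\mu(\tilde\gamma^e,\tilde\gamma^d)
\le r\,C_\nu(\tilde\gamma^e,\tilde\gamma^d)
\le r\,C_\nu(\tilde\gamma^e,\gamma^d)\\
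&\le C_\nu(\gamma^e,\gamma^d)+(r-1)\Delta^2 .
\end{align*}
The second inequality uses $\mu\le r\nu$, and the third uses the optimality of $\tilde\gamma^d$. The last holds because sending $0$ costs at most $\Delta^2$. Take the infimum over $(\gamma^e,\gamma^d)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:lower} and Lemma~\ref{lem:team},
\[
J(\phi_e^n,\phi_d^n)\ge T(\phi_e^n)\to T(\phi).
\]
We prove the matching upper bound in two steps.

\emph{1) Quantization.}
Let $\phi_e,\phi_d\in\mathcal P_2$, and partition $\R$ into finitely many intervals $A$ with $\phi_d(A)>0$. Let $q$ map each $A$ to its centroid $\E_{\phi_d}[M\,|\,M\in A]$. For $i\in\{e,d\}$, let $\hat\phi_i$ be the law of $q(M)$ under $\phi_i$, and put
\begin{gather*}
\delta_i=\E_{\phi_i}\big[(M-q(M))^2\big]^{1/2},\\
\Delta=\max q-\min q,\qquad r=\max_A\frac{\phi_e(A)}{\phi_d(A)} .
\end{gather*}
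Take any encoder admissible for $\hat\phi_e$ and apply it to $q(M)$. The result is admissible for $\phi_e$. Since $\E_{\phi_d}[M\,|\,q(M),Y]=q(M)$, we have
\[
\E_{\phi_d}[M\,|\,Y]=\E_{\phi_d}[q(M)\,|\,Y].
\]
Thus the decoder responds exactly as it does in the game with priors $(\hat\phi_e,\hat\phi_d)$. We now apply, in turn, \eqref{eq:triangle} with $M'=q(M)$, Lemma~\ref{lem:ratio} with $\hat\phi_e\le r\hat\phi_d$, and Lemma~\ref{lem:team} with $W_2(\hat\phi_d,\phi_d)\le\delta_d$:
\begin{align}
\sqrt{J(\phi_e,\phi_d)}
&\le\delta_e+\sqrt{J(\hat\phi_e,\hat\phi_d)}\nn\\
&\le\delta_e+\Delta\sqrt{r-1}+\sqrt{T(\hat\phi_d)}\nn\\
&\le\delta_e+\Delta\sqrt{r-1}+\delta_d+\sqrt{T(\phi_d)}.\label{eq:upper}
\end{align}

\emph{2) Passage to the limit.}
Given $\epsilon>0$, fix a finite partition into intervals of positive $\phi$-measure, with no endpoint an atom of $\phi$, whose centroid quantizer under $\phi$ has mean squared error below $\epsilon^2$. To obtain one, choose $a<b$ with $\int_{\R\setminus(a,b]}m^2\,\phi(dm)<\epsilon^2/2$, cut $(a,b]$ into pieces shorter than $\epsilon/2$, and add the two outer intervals, always cutting at non-atoms. Then merge null intervals into their neighbors.

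For each interval $A$ of this partition and $i\in\{e,d\}$,
\begin{equation}\label{eq:moments}
\int_A m^j\,\phi_i^n(dm)\to\int_A m^j\,\phi(dm),\qquad j=0,1,2.
\end{equation}
Indeed, couple $M_n\sim\phi_i^n$ with $M\sim\phi$ so that $\|M_n-M\|\to0$. Then $M_n^j\to M^j$ in $L^1$, and $1_A(M_n)\to1_A(M)$ in probability because $\phi(\partial A)=0$.

In particular, \eqref{eq:upper} applies to $(\phi_e^n,\phi_d^n)$ for large $n$. The quantities $\delta_e,\delta_d,\Delta,r$ are continuous functions of the finitely many moments in \eqref{eq:moments} as long as every $\phi_d(A)$ is positive. They therefore converge to their values at $\phi_e=\phi_d=\phi$, where $r=1$ and $\delta_e=\delta_d<\epsilon$. Since $T(\phi_d^n)\to T(\phi)$ by Lemma~\ref{lem:team},
\[
\limsup_{n\to\infty}\sqrt{J(\phi_e^n,\phi_d^n)}\le2\epsilon+\sqrt{T(\phi)} .
\]
Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

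The following corollary is \cite[Theorem~2.1]{KSGY}, with the Gaussian assumption removed from part (ii).

\begin{cor}\label{cor:KSGY}
Let the decoder's prior have finite variance. The following hold under a soft or a hard power constraint.
\begin{enumerate}[(i)]
\item $\limsup J(\phi_e,\phi_d)\le T(\phi_d)$ as $\phi_e\to\phi_d$ in $W_2$.
\item $\liminf J(\phi_e,\phi_d)\ge T(\phi_d)$ as $\phi_e\to\phi_d$ in $W_2$.
\item For Gaussian priors, $J(\phi_e,\phi_d)\to T(\phi_d)$ as $\phi_e\to\phi_d$, and $J(\phi_e,\phi_d)\to T(\phi_e)$ as $\phi_d\to\phi_e$, where the priors converge either in $W_2$ or weakly.
\item For any $\phi_e$, $\liminf J(\phi_e,\phi_d)\ge T(\phi_e)$ as $\phi_d\to\phi_e$ in $W_2$ or weakly.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Parts (i)--(iii) for $W_2$ are Theorem~\ref{thm:main} with one of the two sequences constant. For Gaussian laws, weak convergence forces the means and the variances to converge, as the characteristic functions show. It therefore implies convergence in $W_2$, by coupling the laws as affine functions of one standard normal variable. Part (iv) follows from \eqref{eq:lower}.
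\end{IEEEproof}

\subsection{On the Hypotheses and the Earlier Argument}

\begin{rem}\label{rem:vector}
Theorem~\ref{thm:main} also holds for $M\in\R^k$ and $X\in\R^l$, with nonsingular Gaussian noise and squared Euclidean norms. The proof needs two changes. In Lemma~\ref{lem:ratio}, use a compact convex set of diameter $\Delta$ and clip by projecting onto it; in Step~1, this set is the convex hull of the centroids. In Step~2, use the boxes of a fine grid on a large cube together with the complement of the cube, all with $\phi$-null boundaries, and merge the null cells into a cell of positive measure. Then \eqref{eq:moments} holds for all monomials of degree at most two. In particular, the cost is continuous at identical vector Gaussian priors, a case in which \cite{KSGY} obtains lower semi continuity only under a restriction to affine policies.
\end{rem}

\begin{rem}
The order two, which is also the order used in the proof in \cite{KSGY}, cannot be lowered. Let $\phi_d$ be the unit mass at $0$, and let $\phi_e^n$ put mass $n^{-2}$ at $n$ and the rest at $0$. Then $\phi_e^n\to\phi_d$ in total variation and in every Wasserstein metric of order less than two. The decoder always outputs $0$, so $J(\phi_e^n,\phi_d)=1$, whereas $T(\phi_d)=0$.
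\end{rem}

\begin{rem}\label{rem:gap}
The proof of part (i) in \cite{KSGY} uses an encoder $\tilde\gamma^e\circ f$, where $f$ transports $\phi_e$ optimally onto $\phi_d$. It then evaluates the cost as if the decoder used its team response to $\tilde\gamma^e$. However, the decoder believes that the \emph{input} of $f$ has law $\phi_d$, and it responds to the composite encoder. The difference need not vanish in the limit.

Let $\phi_d$ be uniform on $\{-1,1\}$. For $0<t<1/2$, let $\phi_e$ put masses $1/2$, $t$ and $1/2-t$ at $-1-t$, $-1$ and $1$, respectively. The unique optimal transport is the monotone map
\[
f(-1-t)=-1,\qquad f(-1)=f(1)=1,
\]
and $W_2(\phi_e,\phi_d)^2=t^2/2+4t\to0$ as $t\to0$. Under $\phi_d$, the variable $f(M)$ is constant. Hence, for every $\tilde\gamma^e$, the decoder ignores $Y$ and outputs $0$, and the encoder pays at least $\E_{\phi_e}[M^2]>1$.

Now take $\sigma_W^2=1$, with either the soft constraint $\lambda=1/4$ or the hard constraint $\overline P=1$. The policies $X=M$ and $U=Y/2$ give $T(\phi_d)\le3/4$, so the transport scheme stays bounded away from the team cost. The statement of part (i) is nevertheless correct, by Corollary~\ref{cor:KSGY}.
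\end{rem}

\section{Concluding Remarks}

We have shown that, for priors with finite second moments, the encoder's Stackelberg cost is jointly continuous in $W_2$ at identical priors. The lower bound comes from the Lipschitz continuity of the square root of the team cost. The upper bound \eqref{eq:upper} comes from quantizing at the decoder's centroids and changing measure on the resulting finite alphabet. The proof uses randomized encoders, which the model of \cite{KSGY} allows. It concerns costs only, and makes no claim about the convergence of equilibrium policies or about continuity at distinct priors.

\end{document}
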